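\documentclass[3p,sort&compress]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newdefinition{remark}{Remark}
\newdefinition{method}{Method}
\newdefinition{example}{Example}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\begin{frontmatter}
\title{An iteration method with the optimal convergence factor per real solve for a class of two-by-two block linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Splitting methods reduce a complex symmetric system, or its two-by-two block real form, to a sequence of real positive definite solves. We determine how many solves are needed for the matrices $A=D^T(I_r\otimes C)D$ with the preconditioner $P=D^TD$. Here $D$ is real with full column rank, and $C$ is a fixed complex symmetric matrix, not a multiple of the identity, whose field of values excludes zero. For diagonal $C$ these matrices are the sums $\sum_jc_jK_j$ of real semidefinite matrices that need not commute, and $P=\sum_jK_j$. Let $1/\chi$ be the least positive product of a point in the field of values of $C$ and a point in that of $C^{-1}$. We construct a Toeplitz triangular splitting (TTS) iteration with one real solve per step and convergence factor $\big((\sqrt\chi-1)/(\sqrt\chi+1)\big)^{1/2}$. We then consider all adaptive, randomized methods that access $D$ through solves with $P$ and a dimension-independent number of products with $D$ and $D^T$. In the worst case over $D$ and $r$, none of them saves more than a constant number of solves over the TTS iteration, whatever the tolerance.
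\end{abstract}
\begin{keyword}
Two-by-two block system \sep Complex symmetric \sep Triangular splitting \sep Preconditioner \sep Optimal convergence factor
\MSC[2010] 65F10 \sep 65F08 \sep 65Y20
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:1}
We are concerned with the block two-by-two linear system
\begin{equation}\label{0101}
\begin{bmatrix}W&-T\\T&W\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}p\\q\end{bmatrix},
\end{equation}
in which $W,T\in\R^{n\times n}$ are symmetric. It is the real form of
\begin{equation}\label{0102}
Au=b,\qquad A=W+iT,\quad u=x+iy,\quad b=p+iq.
\end{equation}
Such systems describe damped vibrations and the time-harmonic response of composite media, among other things \cite{MHSS,Milton}.

For semidefinite $W$ and $T$, many iteration methods replace \eqref{0102} by a sequence of real symmetric positive definite systems. They include the C-to-R method \cite{AK}, the MHSS and PMHSS methods \cite{MHSS,PMHSS}, the PGSOR method \cite{PGSOR}, and the SBTS and PSBTS methods \cite{SBTS,PSBTS}. Wu and Li \cite{WuLi} observed that two of the four solves in a PSBTS step can be dropped, which led them to the following single-step triangular splitting (SSTS) method.

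\begin{method}[The SSTS iteration method]
Choose $\alpha,\omega>0$ and put $\widetilde W=\omega W+T$, $\widetilde T=\omega T-W$ and $\widetilde p+i\widetilde q=(\omega-i)b$. For $k=0,1,\dots$, solve
\[
\begin{cases}
\widetilde Wx^{(k+1)}=\widetilde Ty^{(k)}+\widetilde p,\\
\alpha\widetilde Wy^{(k+1)}=(\alpha-1)\widetilde Wy^{(k)}-\widetilde Tx^{(k+1)}+\widetilde q.
\end{cases}
\]
\end{method}

With optimal parameters, the convergence factor for two real solves is at most $1/3$ for SSTS and at most $3-2\sqrt2$ for PGSOR. Behind such comparisons lies one question: how much accuracy can a real solve buy? The analyses in \cite{WuLi,PGSOR} assume exact solves with $\omega W+T$ and rest on diagonalizing $W$ and $T$ together. In large computations a fast solver is often available only for a simpler real matrix $P$, such as a constant-coefficient operator. In general $P$, $W$ and $T$ cannot be diagonalized together.

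We answer the question for the class $\mathfrak S(C)$ of all systems \eqref{0102} with
\begin{equation}\label{0103}
A=D^T(I_r\otimes C)D,\qquad P=D^TD.
\end{equation}
The matrix $C=C^T\in\C^{m\times m}$ is fixed, while $r$, $n$, $b$ and the full column rank matrix $D\in\R^{rm\times n}$ are arbitrary. Stiffness matrices with complex, possibly anisotropic, coefficients have this form. There $D$ maps nodal values to weighted gradients, $C$ is block diagonal and lists the materials, and $P$ is the same operator with a real reference coefficient, which is absorbed into $D$. For $C=\diag(c_1,\dots,c_m)$ the class consists of all systems with
\begin{equation}\label{0104}
A=\sum_jc_jK_j,\qquad P=\sum_jK_j\succ0,\qquad K_j\succeq0\ \text{real}.
\end{equation}
The choice $C=\diag(1,i)$ is the setting of Method 1 with $\omega=1$.

A standard accelerated method for \eqref{0104} is that of Eyre and Milton \cite{EM}. Its factor is $\max_j|1-\gamma c_j|/|1+\gamma c_j|$, where $\gamma$ is a parameter, and each step takes one complex solve, that is, two real ones. Methods of optimal order for related saddle point systems are given in \cite{ChenWei}. Recent lower bounds \cite{DEM,Shamir,CEMMU} determine the matrix-vector complexity of linear systems up to constant factors. Bounds of that precision cannot tell whether one solve can do the work of two.

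Let $\F(C)=\{v^*Cv:\|v\|_2=1\}$ be the field of values. \emph{Throughout the paper, $0\notin\F(C)$ and $C$ is not a multiple of the identity.} Define
\begin{equation}\label{0105}
\chi=\max\Big\{\frac1{aa'}:\ a\in\F(C),\ a'\in\F(C^{-1}),\ aa'\in(0,\infty)\Big\},\qquad
\rho_{opt}=\Big(\frac{\sqrt\chi-1}{\sqrt\chi+1}\Big)^{1/2}.
\end{equation}
For \eqref{0104}, $\chi$ is the largest ratio of a weighted harmonic mean of the $c_j$ to a weighted arithmetic mean with the same argument. The two sets of weights may differ.

In this work we show that $\rho_{opt}$ is the optimal convergence factor per real solve on $\mathfrak S(C)$. A new Toeplitz triangular splitting (TTS) method attains it on every system of the class. Conversely, consider any adaptive or randomized method that uses solves with $P$ and a dimension-independent number of products with $D$ and $D^T$. In the worst case it needs as many solves as TTS, up to an additive constant depending only on $C$. Since $\rho_{opt}^2$ is the conjugate gradient factor for condition number $\chi$, the complex system costs as much as two real positive definite systems with that condition number. If $P$ is only known to be spectrally equivalent to $W+T$, with $W,T\succeq0$, we obtain upper and lower bounds that do not coincide.

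Several ingredients are classical. The pair $\F(C)$, $\F(C^{-1})$ occurs in Starke's bound for GMRES \cite{Starke,LT}. Our iteration uses a reflection, as does that of \cite{EM}. Its splitting comes from a three-term moment problem \cite{KN} and Krein's extension of symmetric contractions \cite{Krein}. The hard systems imitate the laminates that realize arithmetic and harmonic means in composites \cite{Milton}, and we hide them by random rotations in the manner of \cite{Chewi,DEM,Shamir}. To our knowledge the formula \eqref{0105}, the TTS method and the matching lower bound on $\mathfrak S(C)$ are new.

Section \ref{sec:2} derives the TTS method. Section \ref{sec:3} proves its convergence and finds the optimal parameters. Section \ref{sec:4} proves the lower bound, Section \ref{sec:5} works out examples, and Section \ref{sec:6} concludes.

\section{The TTS iteration method}\label{sec:2}
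Real parts of matrices are taken entrywise. For a complex symmetric matrix the real part equals the Hermitian part. We write $\|v\|_P=(v^*Pv)^{1/2}$. Since $v^*Av\in\|v\|_P^2\,\F(C)$, every matrix in the class is nonsingular.

The method has parameters $\gamma\in\C\setminus\{0\}$, $0<\rho<1$ and $0<\phi<\pi$. Put $z=\rho e^{i\phi}$, and suppose that
\begin{equation}\label{0201}
\gamma C=I+2\sum_{j\ge1}z^j\,B^T\Re(Z^j)\,B,
\end{equation}
where $B$ is real, $B^TB=I$, and $Z$ is diagonal and unitary. Lemma \ref{L3} constructs such a splitting. Let
\[
\mathcal D=(I_r\otimes B)D,\qquad \mathcal Z=I_r\otimes Z,\qquad A_j=2\rho^j\mathcal D^T\Re(\mathcal Z^j)\mathcal D .
\]
Then $\mathcal D^T\mathcal D=P$, each $A_j$ is real, and $\gamma A=P+\sum_{j\ge1}e^{ij\phi}A_j$. Multiply \eqref{0102} by $e^{-ik\phi}\gamma$ and take real parts. The real vectors $v_*^{(k)}=\Re(e^{-ik\phi}u)$ then satisfy
\begin{equation}\label{0202}
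Pv_*^{(k)}+\sum_{j\ge1}A_jv_*^{(k-j)}=\Re(e^{-ik\phi}\gamma b),\qquad k\in\mathbb Z.
\end{equation}
This system is block lower triangular and Toeplitz. We apply forward substitution for $k\ge0$, with zero in place of the unknown vectors of negative index. The sum over the past can be carried in one vector.

\begin{method}[The TTS iteration method]
Put $w^{(0)}=0$. For $k=0,1,\dots$, compute
\begin{equation}\label{0203}
\begin{cases}
Pv^{(k)}=\Re(e^{-ik\phi}\gamma b)-2\mathcal D^T\Re w^{(k)},\\
w^{(k+1)}=\rho\mathcal Z\,(w^{(k)}+\mathcal Dv^{(k)}).
\end{cases}
\end{equation}
For $k\ge1$ the approximate solution is
\begin{equation}\label{0204}
u^{(k)}=\frac{i}{\sin\phi}\big(e^{i(k-1)\phi}v^{(k)}-e^{ik\phi}v^{(k-1)}\big).
\end{equation}
\end{method}

A step takes one real solve with $P$, one real product with $D$ and one with $D^T$.

\begin{remark}
For $\phi=\pi/2$ the right-hand side in \eqref{0203} alternates, up to sign, between $\Re(\gamma b)$ and $\Im(\gamma b)$. This is the ordering of Method 1, where $\omega-i$ plays the role of $\gamma$. Other angles $\phi$ have no counterpart in a two-by-two triangular splitting.
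\end{remark}

\begin{remark}\label{r2}
If $C$ is block diagonal, \eqref{0201} can be constructed block by block, so $B$ is block diagonal too. In the case \eqref{0104}, $\mathcal D$ may be taken to consist of blocks $\beta_lK_{j(l)}^{1/2}$ with real $\beta_l$. Substituting $w_l=\beta_lK_{j(l)}^{1/2}y_l$ turns \eqref{0203} into a recurrence for the $y_l$ that needs only products with the $K_j$.
\end{remark}

\section{Convergence discussion for the TTS iteration method}\label{sec:3}
We begin with three lemmas. The first relates $\chi$ to the inequalities
\begin{equation}\label{0301}
\Re(\nu\gamma C)\succeq I,\qquad \Re(\nu\gamma^{-1}C^{-1})\succeq I.
\end{equation}

\begin{lemma}\label{L1}
The maximum in \eqref{0105} is attained and $\chi>1$. Moreover, $\sqrt\chi$ is the minimum of $\Re\nu$ over all pairs $\gamma,\nu\in\C$ that satisfy $\gamma\ne0$, $\Re\nu>0$ and \eqref{0301}.
\end{lemma}

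\begin{proof}
Let $v$ be a unit vector and $a=v^*Cv$. Testing $C^{-1}$ with $Cv$ shows that $a'=\bar a/\|Cv\|_2^2$ lies in $\F(C^{-1})$, and every point of $\F(C^{-1})$ arises in this way. Thus $0\notin\F(C^{-1})$, and the two fields of values generate conjugate sectors. For this pair, $1/(aa')=\|Cv\|_2^2/|a|^2$, which exceeds $1$ when $v$ is not an eigenvector. Compactness gives the first assertion.

Assume \eqref{0301}, and let $a,a'$ be admissible in \eqref{0105}. The numbers $\xi=\nu\gamma a$ and $\xi'=\nu\gamma^{-1}a'$ have real parts at least $1$, and $\xi\xi'=\nu^2aa'$. By the Cauchy--Schwarz inequality,
\[
(\Re\nu)^2aa'=\tfrac12\big(|\xi||\xi'|+\Re\xi\Re\xi'-\Im\xi\Im\xi'\big)\ge\Re\xi\Re\xi'\ge1 .
\]
Hence $(\Re\nu)^2\ge\chi$.

It remains to find a pair with $(\Re\nu)^2\le\chi$. Multiplying $C$ by a nonzero scalar changes only $\gamma$. So we may assume that both sectors are $|\arg|\le\theta$, where $0\le\theta<\pi/2$. If $\theta=0$, then $C$ is real and positive definite, and $\chi=\lambda_{\max}/\lambda_{\min}$ in terms of its extreme eigenvalues. Take $\nu=\sqrt\chi$ and $\gamma=(\lambda_{\min}\lambda_{\max})^{-1/2}$.

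Let $\theta>0$, and define
\[
\mathcal N_1=\{\zeta\in\C:\Re(\zeta C)\succeq I\},\qquad \mathcal N_2=\{\zeta\in\C:\Re(\zeta C^{-1})\succeq I\}.
\]
These sets are nonempty, closed, convex and bounded away from zero, and they lie in $|\arg\zeta|\le\pi/2-\theta$. With principal roots, $\Re(\sqrt{\zeta_1}\sqrt{\zeta_2})\ge\sin\theta\,|\zeta_1\zeta_2|^{1/2}$ on $\mathcal N_1\times\mathcal N_2$. The left side therefore has a minimizer $(\zeta_1,\zeta_2)$. Put
\[
\nu=\sqrt{\zeta_1}\sqrt{\zeta_2},\qquad\gamma=\sqrt{\zeta_1}/\sqrt{\zeta_2},\qquad s=\Re\nu>0 .
\]
Then \eqref{0301} holds. The first-order condition in $\zeta_1$ is $\Re((\zeta-\zeta_1)/\gamma)\ge0$ for all $\zeta\in\mathcal N_1$. Since $\zeta_1/\gamma=\nu$, the point $a_*=1/(s\gamma)$ satisfies
\begin{equation}\label{0302}
\Re(\zeta a_*)\ge1\qquad\text{for all }\zeta\in\mathcal N_1 .
\end{equation}

We claim that $a_*$ lies in the closed convex set $\mathcal K=[1,\infty)\cdot\F(C)$. Otherwise some $\zeta$ satisfies $\Re(\zeta a_*)<\inf_{a\in\mathcal K}\Re(\zeta a)$. This infimum is finite, hence nonnegative. Adding to $\zeta$ a small multiple of an element of $\mathcal N_1$ makes it positive and keeps the strict inequality. After scaling the infimum to $1$, we contradict \eqref{0302}.

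So $1/(s\gamma)=ta$ with $t\ge1$ and $a\in\F(C)$. In the same way $\gamma/s=t'a'$ with $t'\ge1$ and $a'\in\F(C^{-1})$. Then $aa'>0$ and $\chi\ge1/(aa')=s^2tt'\ge s^2$.
\end{proof}

\begin{lemma}[\cite{Krein}]\label{L2}
Let $J_1,J_2\in\R^{m\times m}$ satisfy $J_1=J_1^T$ and $J_1^2+J_2^TJ_2\preceq I$. Then $\big[\begin{smallmatrix}J_1\\J_2\end{smallmatrix}\big]$ is the first block column of a real symmetric matrix $J$ of order $2m$ with $\|J\|_2\le1$.
\end{lemma}

\begin{proof}
Put $V=(I-J_1^2)^{1/2}$. Since $J_2^TJ_2\preceq V^2$, we can write $J_2=\Gamma V$ with $\Gamma$ real and $\|\Gamma\|_2\le1$. Take
\[
J=\begin{bmatrix}I&0\\0&\Gamma\end{bmatrix}\begin{bmatrix}J_1&V\\V&-J_1\end{bmatrix}\begin{bmatrix}I&0\\0&\Gamma^T\end{bmatrix},
\]
whose middle factor is orthogonal.
\end{proof}

\begin{lemma}\label{L3}
Let \eqref{0301} hold with $\nu=s+ic$, where $s>1$ and $c\in\R$. Define $\rho\in(0,1)$ and $\phi\in(0,\pi)$ by
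\begin{equation}\label{0303}
\rho^2=\frac{s-1}{s+1},\qquad\cot\phi=c .
\end{equation}
Then a splitting \eqref{0201} exists with $B\in\R^{2m\times m}$.
\end{lemma}

\begin{proof}
Put $G=\gamma C/\nu$. The inequalities \eqref{0301} read $\Re(\nu^2G)\succeq I$ and $\Re(G^{-1})\succeq I$. By the second, $M=\Re G\succeq G^*G\succ0$. So we can write
\[
G=M^{1/2}(I-iX)M^{1/2}
\]
with $X$ real and symmetric. Then $\Re(G^{-1})=M^{-1/2}(I+X^2)^{-1}M^{-1/2}$, and the second inequality says that $I+X^2\preceq M^{-1}$. Hence
\[
M^{-1}=I+X^2+E^2
\]
for a real symmetric $E$. The first inequality says that $(s^2-c^2)I+2scX\succeq M^{-1}$. Completing the square gives
\[
(scI-X)^2+E^2\preceq\eta^{-2}I,\qquad\text{where }\ \eta^{-2}=(s^2-1)(1+c^2),\quad\eta>0 .
\]
By Lemma \ref{L2}, there is a real symmetric $J$ with $\|J\|_2\le1$ and first block column $\eta\big[\begin{smallmatrix}scI-X\\-E\end{smallmatrix}\big]$. The matrix $R=scI-J/\eta$ has first block column $\big[\begin{smallmatrix}X\\E\end{smallmatrix}\big]$. Put
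\[
B_0=(I+R^2)^{1/2}\begin{bmatrix}M^{1/2}\\0\end{bmatrix}.
\]
Then $B_0^TB_0=M^{1/2}(I+X^2+E^2)M^{1/2}=I$. Since $(I+R^2)(I+iR)^{-1}=I-iR$, we also have $B_0^T(I+iR)^{-1}B_0=G$. Therefore
\[
\gamma C=B_0^Tf(J)B_0,\qquad f(t)=\frac{\nu}{1+i(sc-t/\eta)} .
\]
From \eqref{0303}, $s=(1+\rho^2)/(1-\rho^2)$ and $\eta=(1-\rho^2)\sin\phi/(2\rho)$. It follows that $(z^{-1}+z)/2=\eta(sc-i)$ and $(z^{-1}-z)/2=-i\eta\nu$. Thus
\[
f(\cos\vartheta)=\frac{1-z^2}{1-2z\cos\vartheta+z^2}=1+2\sum_{j\ge1}z^j\cos j\vartheta .
\]
Write $J=U\diag(\cos\vartheta_l)U^T$ with $U$ real orthogonal. Then $B=U^TB_0$ and $Z=\diag(e^{i\vartheta_l})$ satisfy \eqref{0201}.
\end{proof}

We can now state the convergence results.

\begin{theorem}\label{T1}
Suppose that \eqref{0201} holds. For every system in $\mathfrak S(C)$ and every $k\ge1$, the TTS iterate $u^{(k)}$, which costs $k+1$ real solves, satisfies
\begin{equation}\label{0304}
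\|u^{(k)}-u\|_P\le\frac{2(1+\rho)}{(1-\rho)\sin\phi}\,\rho^k\,\|u\|_P .
\end{equation}
\end{theorem}

\begin{proof}
Put $w_*^{(k)}=\sum_{j\ge1}\rho^j\mathcal Z^j\mathcal Dv_*^{(k-j)}$. By \eqref{0202}, the pair $(v_*^{(k)},w_*^{(k)})$ satisfies both equations in \eqref{0203}. Let $d^{(k)}=v^{(k)}-v_*^{(k)}$ and $\epsilon^{(k)}=w^{(k)}-w_*^{(k)}$. The matrix $\Pi=\mathcal DP^{-1}\mathcal D^T$ is a real orthogonal projector, and subtraction gives
\begin{equation}\label{0305}
\mathcal Dd^{(k)}=-2\Pi\Re\epsilon^{(k)},\qquad
\epsilon^{(k+1)}=\rho\mathcal Z\big((I-2\Pi)\Re\epsilon^{(k)}+i\Im\epsilon^{(k)}\big).
\end{equation}
Hence $\|\epsilon^{(k+1)}\|_2=\rho\|\epsilon^{(k)}\|_2$. Since $\|\mathcal Dv_*^{(j)}\|_2\le\|u\|_P$ for every $j$, we have $\|\epsilon^{(0)}\|_2\le\rho(1-\rho)^{-1}\|u\|_P$. Therefore
\[
\|d^{(k)}\|_P\le2\|\epsilon^{(k)}\|_2\le\frac{2\rho^{k+1}}{1-\rho}\|u\|_P .
\]
The right side of \eqref{0204} equals $u$ when $v$ is replaced by $v_*$. So $\|u^{(k)}-u\|_P\le(\|d^{(k)}\|_P+\|d^{(k-1)}\|_P)/\sin\phi$, which gives \eqref{0304}.
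\end{proof}

\begin{theorem}\label{T2}
There are parameters $\gamma,\phi,B,Z$, depending only on $C$, for which \eqref{0201} and \eqref{0304} hold with $\rho=\rho_{opt}$.
\end{theorem}

\begin{proof}
Lemma \ref{L1} provides a pair $(\gamma,\nu)$ with $\Re\nu=\sqrt\chi>1$. Apply Lemma \ref{L3} and Theorem \ref{T1}.
\end{proof}

\begin{remark}
By \eqref{0305}, the iteration matrix acting on $(\Re\epsilon,\Im\epsilon)$ is $\rho$ times an orthogonal matrix. Errors in the solves are therefore damped. If the $k$th solve has an error $\delta^{(k)}$, then $\|\epsilon^{(k+1)}\|_2\le\rho(\|\epsilon^{(k)}\|_2+\|\delta^{(k)}\|_P)$.
\end{remark}

\section{Optimality of the TTS iteration method}\label{sec:4}
An \emph{$N$-solve method} receives $C$, $b$ and the dimensions. It may apply $P^{-1}$ to at most $N$ real vectors. It may also form at most $L$ products of $D$ or $D^T$ with real vectors, where $L$ is any number independent of the dimensions. Each of these vectors, and the output $\widehat u$, may be any measurable function of the data, the earlier answers and a random seed. A complex solve counts as two real solves. The definition covers splitting, Krylov and inner-outer iterations whose solves are with $P$.

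We fix $N\ge1$ and $L$, and prepare two lemmas on functions of the form
\begin{equation}\label{0401}
\Delta(\sigma,\lambda)=\sum_{d=-N}^{2L+2}\sigma^dp_d(\lambda),\qquad p_d\ \text{real polynomials},\quad\deg p_0\le N,\quad p_0(0)=1 .
\end{equation}

\begin{lemma}\label{L4}
There are finitely many points $(\sigma_l,\lambda_l)\in(0,\infty)\times[1,\chi]$ and real weights $\beta_l$ such that $\sum_l|\beta_l|<\rho_{opt}^{-2N}$ and $\sum_l\beta_l\Delta(\sigma_l,\lambda_l)=1$ for every $\Delta$ of the form \eqref{0401}.
\end{lemma}

\begin{proof}
Let $t_0,\dots,t_N$ be the extremal points of the Chebyshev polynomial of degree $N$ transplanted to $[1,\chi]$, and let $\ell_j$ be their Lagrange polynomials. Then $\sum_j\ell_j(0)p_0(t_j)=1$. The numbers $\ell_j(0)$ alternate in sign, so interpolating the Chebyshev polynomial itself gives
\[
\sum_j|\ell_j(0)|=T_N\Big(\frac{\chi+1}{\chi-1}\Big)=\frac{\rho_{opt}^{-2N}+\rho_{opt}^{2N}}2<\rho_{opt}^{-2N}.
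\]
For $h>1$ define
\[
\pi(t)=\prod_{-N\le d\le2L+2,\ d\ne0}\frac{t-h^d}{1-h^d}=\sum_k\pi_kt^k .
\]
The sum $\sum_k\pi_k(h^k)^d=\pi(h^d)$ equals $1$ for $d=0$ and $0$ for the other $d$ in the range. Also $\sum_k|\pi_k|\le\prod_d(1+h^d)/|1-h^d|$, which tends to $1$ as $h\to\infty$. For large $h$, take the points $(h^k,t_j)$ with the weights $\pi_k\ell_j(0)$.
\end{proof}

The next lemma is where real solves are counted one at a time. It concerns real vector spaces $\mathcal M$ of $\R^2$-valued polynomials in $\sigma$, $\sigma^{-1}$ and $\lambda$. The unit vectors of $\R^2$ are $e_1$ and $e_2$.

\begin{lemma}\label{L5}
Start from $\mathcal M=\operatorname{span}\{\sigma\lambda e_1,\sigma\lambda e_2\}$. In any order, perform at most $L$ operations of type \textup{(a)} and at most $N$ of type \textup{(b)}:
\begin{itemize}
\item[\textup{(a)}] replace $\mathcal M$ by $\mathcal M+\sigma\mathcal M+\sigma\lambda\mathcal M$;
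\item[\textup{(b)}] replace $\mathcal M$ by $\mathcal M+\R\,\sigma^{-1}\psi$ for one $\psi\in\mathcal M$.
\end{itemize}
Then $\Delta=\det[e_1-\psi_1,\ e_2-\psi_2]$ has the form \eqref{0401} for all $\psi_1,\psi_2\in\mathcal M$.
\end{lemma}

\begin{proof}
Let $\mathcal R=\R[\sigma,\sigma\lambda]$, the span of the monomials $\sigma^d\lambda^j$ with $0\le j\le d$. Let $\widehat{\mathcal M}$ be the $\mathcal R$-module generated by $\mathcal M$, $e_1$ and $e_2$. We claim that, after $k$ operations of type (b),
\[
\sigma^k\det[\varphi,\varphi']\in\mathcal R\qquad\text{for all }\varphi,\varphi'\in\widehat{\mathcal M}.
\]
This holds initially, and type (a) does not change $\widehat{\mathcal M}$. For type (b), take $\varphi,\varphi'$ in the old module and $g,g'\in\mathcal R$. Because $\det[\psi,\psi]=0$,
\[
\det[\varphi+g\sigma^{-1}\psi,\ \varphi'+g'\sigma^{-1}\psi]=\det[\varphi,\varphi']+\sigma^{-1}\big(g\det[\psi,\varphi']+g'\det[\varphi,\psi]\big).
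\]
This proves the claim. Thus $\Delta$ contains only monomials $\sigma^d\lambda^j$ with $0\le j\le d+N$. In particular $d\ge-N$ and $\deg p_0\le N$. The elements of $\mathcal M$ have degree at most $L+1$ in $\sigma$, so $d\le2L+2$. They all vanish at $\lambda=0$, so $\Delta(\sigma,0)=1$ and $p_0(0)=1$.
\end{proof}

\begin{theorem}\label{T3}
For every $N$-solve method with $N\ge1$ and every $\delta\in(0,1)$, there is a system in $\mathfrak S(C)$ with $b\neq0$ on which, with probability at least $1-\delta$,
\begin{equation}\label{0402}
\|\widehat u-u\|_P\ge\frac{\rho_{opt}^N}{\chi\cond_2(C)}\,\|u\|_P .
\end{equation}
\end{theorem}

\begin{proof}
We construct a random system on which each deterministic $N$-solve method satisfies \eqref{0402} with probability at least $1-\delta$. Averaging over the seed then gives the theorem.

\emph{Step 1. The system.} Let $a,a'$ attain the maximum in \eqref{0105}, and put $\widehat C=I_2\otimes C$. Since $C$ is symmetric, $v^*Cv=(\Re v)^TC\Re v+(\Im v)^TC\Im v$, and likewise for $C^{-1}$. So there are real unit vectors $f,h\in\R^{2m}$ with
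\[
f^T\widehat Cf=a,\qquad h^T\widehat C^{-1}h=a' .
\]
Let the columns of $H$ be a real orthonormal basis of $h^\perp$.

Take the points and weights of Lemma \ref{L4}, and put $\mu_l=|\beta_l|/\sum_j|\beta_j|$. The space $\R^{n_0}$ has one block of dimension $\ell$ for each point, where $\ell$ is large and will be chosen in Step 3. Define
\[
\Sigma=\diag(\sigma_lI_\ell),\quad\Lambda=\diag(\lambda_lI_\ell),\quad
S_1=\Big(\frac{\Sigma(\chi I-\Lambda)}{\chi-1}\Big)^{1/2},\quad
S_2=\Big(\frac{\Sigma(\Lambda-I)}{\chi-1}\Big)^{1/2}.
\]
Then $S_1^2+S_2^2=\Sigma$ and $S_1^2+\chi S_2^2=\Sigma\Lambda$. For an $\R^2$-valued function $\psi(\sigma,\lambda)$, let $\langle\psi\rangle\in\R^{n_0}$ be the vector whose $l$th block is $(\mu_l/\sigma_l)^{1/2}\psi(\sigma_l,\lambda_l)$ followed by $\ell-2$ zeros. Thus $\Sigma\langle\psi\rangle=\langle\sigma\psi\rangle$ and $\Lambda\langle\psi\rangle=\langle\lambda\psi\rangle$.

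Let $Q_0,Q_1,Q_2$ be independent Haar orthogonal matrices of order $n_0$. Put $D_j=Q_j^TS_jQ_0$ for $j=1,2$, and
\[
D=\begin{bmatrix}D_1\otimes f&0\\D_2\otimes h&I_{n_0}\otimes H\end{bmatrix},\qquad r=4n_0 .
\]
Then $P=\diag(P_0,I)$ with $P_0=Q_0^T\Sigma Q_0\succ0$. As the exact solution take
\[
u=\begin{bmatrix}u_0\\D_2u_0\otimes H^T\widehat C^{-1}h/a'\end{bmatrix},\qquad u_0=Q_0^T\big(\langle e_1\rangle+i\langle e_2\rangle\big),
\]
so that $\|u_0\|_{P_0}^2=2$. Since $HH^T=I-hh^T$,
\[
Du=\begin{bmatrix}D_1u_0\otimes f\\D_2u_0\otimes\widehat C^{-1}h/a'\end{bmatrix}.
\]
Using $H^Th=0$ and $1/a'=a\chi$, we obtain
\begin{equation}\label{0403}
b=Au=\begin{bmatrix}a(D_1^TD_1+\chi D_2^TD_2)u_0\\0\end{bmatrix}
=\begin{bmatrix}aQ_0^T\big(\langle\sigma\lambda e_1\rangle+i\langle\sigma\lambda e_2\rangle\big)\\0\end{bmatrix}.
\end{equation}
Also $\|\widehat C^{-1}h\|_2/|a'|\le\chi\|C^{-1}\|_2\|C\|_2$, and hence
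\begin{equation}\label{0404}
\|u\|_P=\|Du\|_2\le\sqrt2\,\chi\cond_2(C).
\end{equation}

\emph{Step 2. What the method can reach.} The right-hand side and all answers depend on the $Q_j$ only through the action of $Q_j$ or $Q_j^T$ on finitely many vectors. We sample these actions when they are first needed. Let $\mathcal S_j$ be the subspace on which $Q_j$ has been determined so far, and let $\mathcal H_j=Q_j\mathcal S_j$. Given the past, the $Q_j$ are independent uniformly distributed isometries from $\mathcal S_j^\perp$ onto $\mathcal H_j^\perp$.

Consequently the following procedure gives the correct joint distribution. To apply $Q_j$ to a unit vector orthogonal to $\mathcal S_j$, take a fresh standard Gaussian vector, project it onto $\mathcal H_j^\perp$ and normalize it. To apply $Q_j^T$, proceed in the same way with the two subspaces exchanged. An application of $Q_j$ thus enlarges $\mathcal H_j$ by at most a fresh Gaussian vector. An application of $Q_j^T$ enlarges $\mathcal H_j$ by at most the vector to which it is applied.

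Let $\widehat u_0$ be the first block of the output. At the end we apply $Q_0$ to $\Re\widehat u_0$ and $\Im\widehat u_0$. Altogether the untransposed matrices $Q_j$ are applied at most $L'=2L+N+2$ times. Draw the Gaussian vectors $g_1,\dots,g_{L'}\in\R^{n_0}$ for these applications in advance. Let $\mathcal G_l\subset\R^\ell$ be the span of their $l$th blocks, and put $\mathcal G=\bigoplus_l\mathcal G_l$. This space contains every $g_k$ and is invariant under $\Sigma^{-1}$, $S_1$ and $S_2$.

We claim that at all times
\begin{equation}\label{0405}
\mathcal H_0\subset\langle\mathcal M\rangle+\mathcal G,\qquad\mathcal H_j\subset S_j\langle\mathcal M\rangle+\mathcal G\quad(j=1,2),
\end{equation}
for a space $\mathcal M$ produced as in Lemma \ref{L5}. By \eqref{0403} this holds once $b$ has been formed. Applying an untransposed $Q_j$ preserves \eqref{0405}, so only the transposes need to be checked.
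\begin{itemize}
\item A product with $D$ applies $Q_j^T$, $j=1,2$, to a vector in $S_j\mathcal H_0$. Then \eqref{0405} persists with the same $\mathcal M$.
\item A product with $D^T$ applies $Q_0^T$ to a vector in $S_1\mathcal H_1+S_2\mathcal H_2$. Each $S_j^2$ is a linear combination of $\Sigma$ and $\Sigma\Lambda$, so one operation of type (a) restores \eqref{0405}.
\item A solve applies $Q_0^T$ to a single vector $\Sigma^{-1}(\langle\psi\rangle+g)$ with $\psi\in\mathcal M$ and $g\in\mathcal G$. One operation of type (b) restores \eqref{0405}.
\end{itemize}
This proves the claim. In particular, for some $\psi_1,\psi_2$ in the final space $\mathcal M$ and some $g,g'\in\mathcal G$,
\begin{equation}\label{0406}
Q_0(u_0-\widehat u_0)=\big(\langle e_1-\psi_1\rangle-g\big)+i\big(\langle e_2-\psi_2\rangle-g'\big).
\end{equation}

\emph{Step 3. The error.} Choose $\varepsilon\in(0,1)$ with $1-\varepsilon\ge\rho_{opt}^{2N}\sum_l|\beta_l|$. Each $\mathcal G_l$ is a uniformly random subspace of $\R^\ell$ of dimension $L'$. The squared projection of a fixed unit vector onto it has mean $L'/\ell$. By Markov's inequality, if $\ell$ is large enough, the following holds with probability at least $1-\delta$: for every $l$ and every $v\in\R^\ell$ supported on the first two coordinates,
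\[
\operatorname{dist}(v,\mathcal G_l)^2\ge(1-\varepsilon)\|v\|_2^2 .
\]
Put $R=[e_1-\psi_1,\ e_2-\psi_2]$. A real $2\times2$ matrix satisfies $\|R\|_F^2\ge2|\det R|$. On the above event, \eqref{0406} and Lemmas \ref{L4} and \ref{L5} give
\begin{align*}
\|\widehat u-u\|_P^2\ge\|\widehat u_0-u_0\|_{P_0}^2
&\ge(1-\varepsilon)\sum_l\mu_l\|R(\sigma_l,\lambda_l)\|_F^2\\
&\ge2(1-\varepsilon)\sum_l\mu_l|\det R(\sigma_l,\lambda_l)|
\ge\frac{2(1-\varepsilon)}{\sum_l|\beta_l|}\ge2\rho_{opt}^{2N}.
\end{align*}
Together with \eqref{0404}, this is \eqref{0402}.
\end{proof}

\begin{corollary}\label{C1}
For $0<\varepsilon<1$, let $N(\varepsilon)$ be the least $N$ such that some $N$-solve method attains $\|\widehat u-u\|_P\le\varepsilon\|u\|_P$ with probability at least $1/2$ on every system in $\mathfrak S(C)$. Then
\[
N(\varepsilon)=\frac{\ln(1/\varepsilon)}{\ln(1/\rho_{opt})}+O(1),
\]
where the $O(1)$ term is bounded in terms of $C$ alone. The TTS method attains this count.
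\end{corollary}

\begin{proof}
Combine Theorem \ref{T2} with Theorem \ref{T3} for $\delta=1/4$.
\end{proof}

\begin{remark}
The lower bound is a worst-case statement. The dimension of the hard system grows with $N$ and $L$, and we do not claim that it comes from a differential equation. The bound does not cover methods that read the entries of $D$ or solve with matrices other than $P$.
\end{remark}

\section{Examples}\label{sec:5}
All numbers in this section are values of the formulas above, not results of numerical experiments. We often use the following case of \eqref{0301}. If
\begin{equation}\label{0501}
\Re C\succeq I\quad\text{and}\quad\Re(C^{-1})\succeq s^{-2}I\qquad(s>0),
\end{equation}
then $\gamma=1/s$ and $\nu=s$ are admissible. Hence $\chi\le s^2$, and the corresponding TTS method has $\phi=\pi/2$.

\begin{example}[Two terms]
Let $C=\diag(c_1,c_2)$ with $c_2/c_1$ not real, and let $\zeta=\sqrt{c_2/c_1}$ with $\Re\zeta>0$. After scaling $C$, both fields of values are the segment $[1/\zeta,\zeta]$. It meets the real axis at $a=2\Re\zeta/(1+|\zeta|^2)$, so $\chi\ge a^{-2}$. The line through the segment has an equation $\Re(\nu\,\cdot)=1$, and then $\Re\nu=1/a$. Lemma \ref{L1} gives $\chi=a^{-2}$, that is,
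\[
\rho_{opt}=\Big|\frac{\zeta-1}{\zeta+1}\Big| .
\]
This is the factor of the Eyre--Milton method with $\gamma=(c_1c_2)^{-1/2}$, obtained with one real solve per step in place of two.

If $c_2/c_1>1$ is real, then $\chi=c_2/c_1$ and $\rho_{opt}$ is the square root of the displayed value, so the saving disappears. Accordingly, the constant in \eqref{0304} grows as $c_2/c_1$ approaches such a value. A related effect occurs for shifted systems with unrelated right-hand sides, which can share one Krylov sequence when the shifts are distinct \cite{Osborn}.
\end{example}

\begin{example}[Three terms]
Let $C=\diag(1,4e^{i\pi/3},4e^{-i\pi/3})$. Then \eqref{0501} holds with $s^2=8$, and $a=1$, $a'=1/8$ are admissible. So $\chi=8$. The three pairs of coefficients give only $4$, $25/12$ and $25/12$. Thus the optimal factor cannot be read off from two-term subproblems.
\end{example}

\begin{example}[Semidefinite real and imaginary parts]\label{E3}
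Let $C=C_1+iC_2$ with real $C_1,C_2\succeq0$ and $I\preceq C_1+C_2\preceq\kappa I$. Then $W,T\succeq0$, and $P$ is a substitute for $W+T$ whose coefficients are off by a factor of at most $\kappa$. Write $(1-i)C=H+iS$. Since $-H\preceq S\preceq H$,
\[
\Re\big((H+iS)^{-1}\big)=(H+SH^{-1}S)^{-1}\succeq(2H)^{-1}\succeq(2\kappa)^{-1}I .
\]
By \eqref{0501}, $\chi\le2\kappa$. Equality holds for $C=\diag(1,i,\kappa,i\kappa)$, with $a=(1+i)/2$ and $a'=(1-i)/(2\kappa)$. The best factor for two real solves on this family is therefore
\[
\frac{\sqrt{2\kappa}-1}{\sqrt{2\kappa}+1}.
\]
For $\kappa=1$ it is the PGSOR bound $3-2\sqrt2$. Table \ref{TT1} compares the methods.
\end{example}

\begin{table}[ht]
\centering
\caption{Worst-case convergence factors per two real solves for $C=\diag(1,i,\kappa,i\kappa)$. The bounds for SSTS and PGSOR assume $P=W+T$. The Eyre--Milton method uses $\gamma=e^{-i\pi/4}/\sqrt\kappa$.}
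\label{TT1}
\begin{tabular}{lccc}
\hline
Method&$\kappa=1$&$\kappa=2$&$\kappa=8$\\\hline
SSTS&0.333&--&--\\
PGSOR&0.172&--&--\\
Eyre--Milton&0.414&0.447&0.620\\
TTS (optimal)&0.172&0.333&0.600\\\hline
\end{tabular}
\end{table}

A preconditioner such as a multigrid cycle is spectrally equivalent to $W+T$ but does not come with a factorization \eqref{0103}. The TTS method still applies, although we no longer prove it optimal.

\begin{corollary}\label{C2}
Let $\kappa>1$. Consider all real symmetric $W,T\succeq0$ and $P\succ0$ with $P\preceq W+T\preceq\kappa P$. Put
\[
t=\min\Big\{1+\sqrt2,\ \frac{\kappa+\sqrt{\kappa^2+4\kappa-4}}2\Big\},\qquad\chi_+=\kappa+(\kappa-1)\frac{1+t^2}{t-1}.
\]
There is a TTS method, using products with $W$, $T$, $P$ and one real solve with $P$ per step, that satisfies \eqref{0304} with $\rho^2=(\sqrt{\chi_+}-1)/(\sqrt{\chi_+}+1)$. No method using real solves with $P$ and a dimension-independent number of such products has a worst-case factor per solve below the corresponding value with $2\kappa$ in place of $\chi_+$.
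\end{corollary}

\begin{proof}
The lower bound follows from Theorem \ref{T3} and Example \ref{E3}. For the upper bound put $H=W+T$ and $\alpha=(\chi_+-\kappa)/(\kappa(\chi_+-1))>0$. Define
\[
K_1=\frac{H-P}{\chi_+-1},\quad K_2=\frac{\chi_+(\kappa P-H)}{\kappa(\chi_+-1)},\quad K_3=\alpha T,\quad K_4=\alpha W,
\]
and $C=\diag(c_j)=\diag\big(\chi_+,\,1,\,\chi_+/(1-it),\,\chi_+/(1+it)\big)$. The $K_j$ are positive semidefinite, and expansion gives
\[
\sum_jK_j=P,\qquad\sum_jc_jK_j=\frac{\chi_+(\kappa-1)t}{\kappa(\chi_+-1)(t-1)}\,(1-i)A .
\]
The choice of $t$ gives $t>1$ and $t^2-\kappa t+1-\kappa\le0$, and the latter is equivalent to $1+t^2\le\chi_+$. So \eqref{0501} holds with $s^2=\chi_+$. Apply Lemma \ref{L3}, Theorem \ref{T1} and Remark \ref{r2} to the scaled system.
\end{proof}

Both $2\kappa$ and $\chi_+$ tend to $2$ as $\kappa\to1$. For $\kappa\ge2$ we have $\chi_+=1+(3+2\sqrt2)(\kappa-1)$.

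\section{Conclusion}\label{sec:6}
For block two-by-two systems of the form \eqref{0103}, with $C$ non-scalar and $0\notin\F(C)$, the worst-case number of real solves with $P$ is determined up to an additive constant by one number $\chi$. This number is computed from the fields of values of $C$ and $C^{-1}$. The TTS method attains the count with one real solve per step and fixed storage. In the model of Section \ref{sec:4}, adaptivity, randomization and further matrix-vector products do not lower it. When $P$ is only known to be spectrally equivalent to $W+T$, Corollary \ref{C2} brackets the optimal factor, and we have not determined its exact value.

\end{document}
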